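# A Nearly Smallest Convex and Stable Ambiguity Set for Bounded Decision Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Li and Mao showed that, under affine decision rules, a Wasserstein ball acts as a one-dimensional ball of score distributions and so yields generalization bounds for all risk measures at once. We ask which set of score distributions is the right one. We answer this for every class of bounded real-valued rules, affine or not, with finite fat-shattering dimension $d(r)$. The answer is a ball for Marton's weak transport cost, in which a move of length $r$ costs $1/(d(r)+1/r)$.

Up to a constant rescaling of lengths, this ball covers the true score distribution of every rule at radius $O(N^{-1/2}\log^2(N/\eta))$, with probability $1-\eta$. Conversely, suppose that scores include an arbitrary bounded additive term. Then every ambiguity set that has such coverage, is convex, and is stable under 1-Lipschitz maps contains the ball of radius of order $\tau^{3/2}N^{-1/2}$. This holds for finitely supported distributions on a central interval, after mixing in a fraction $\tau\geqslant256\eta$ of the centre.

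For expected losses, the resulting model is comparable to a sum of Wasserstein and variance-type regularizers. For any bounded loss class with a null observation, we also determine up to logarithms which sample-average regularizers bound the true loss in expectation.

Key-words: distributionally robust optimization, weak optimal transport, finite-sample guarantees, regularization

## 1 Introduction

Many data-driven problems take the form

$$\inf_{h\in\mathcal H}\rho(\mu_h),$$

where $h$ is a decision rule, $\mu_h$ is the true distribution of its score, and $\rho$ is a law-invariant measure of risk. Only the empirical distribution $\nu_h$ of $N$ scores is observed. A distributionally robust optimization (DRO) model chooses a set $\mathcal A$ of pairs of distributions and solves

$$\inf_{h\in\mathcal H}\ \sup\{\rho(\mu):(\nu_h,\mu)\in\mathcal A\}.\tag{1}$$

Wu, Li and Mao (2022, Theorem 2) proved that type-$p$ Wasserstein DRO with affine rules has this form, with a one-dimensional Wasserstein ball scaled by the norm of the rule. They used this to treat any norm, any order $p$ and any $\rho$. Their result numbers below refer to the first version.

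Their framework does not say which ball to use. Covering the true distribution needs a radius of order $N^{-1/(2p)}$. This is the rate in their revised version, which replaces the $N^{-1/2}$ of the first. A ball of that radius inflates the probability of an unseen loss to order $N^{-1/2}$, although about $1/N$ is enough (Example 1).

This paper derives the ambiguity set from the decision class. It assumes bounded scores and has three main results.

1. A weak transport ball, built from the fat-shattering dimension of $\mathcal H$, gives generalization bounds for all rules and all risk measures with no residual (Theorem 1).
2. This ball is nearly the smallest among convex sets that are stable under 1-Lipschitz maps (Theorem 2). The comparison uses an additive term in the score and concerns finitely supported distributions on a central interval. It loses logarithms, a constant rescaling and a small mixture. For convex classes with a common zero, a version holds without stability.
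3. For a bounded loss class with a null observation, two shattering numbers determine, up to logarithms and an additive $1/N$, the expected residual of any sample-average regularizer (Theorem 3).

As a consequence, the geometry of the problem selects the Wasserstein order. For convex risk measures and high-dimensional data bounded in $\ell_s$, $1<s\leqslant2$, the order is $p=s/(s-1)$. In low dimension, variance regularization appears instead.

**Related work**

*From the perspective of generalization bounds.* Gao (2022) and Le and Malick (2024) calibrate Wasserstein radii for expected losses. Boedihardjo (2024) bounds max-sliced Wasserstein distances. These works fix the shape of the ball. Van Parys et al. (2021) prove that relative entropy balls are optimal in a large-deviation limit, where the complexity of the class plays no role. Larsen and Schalburg (2025) give tight bounds for the margin loss of Euclidean halfspaces.

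Our cost is that of Marton (1996), and weak transport was applied to risk measurement by Kupper et al. (2023). The upper bound combines multiscale transport, as in Dudley (1969), with the covering theorem of Alon et al. (1997). The two lower-bound constructions descend from Ehrenfeucht et al. (1989) and Devroye and Lugosi (1995).

*From the perspective of regularization.* Wasserstein balls lead to norm penalties (Wu et al., 2022), and $\chi^2$ balls lead to variance penalties (Duchi and Namkoong, 2019). Srebro et al. (2010) used maximum-norm covers to obtain loss-dependent bounds. Theorem 3 extends that method using partial concept classes (Alon et al., 2021) and the interval-intersection device of Lepskii (1991).

Section 2 sets up the model. Section 3 treats generalization and optimality, Section 4 treats regularization, and Section 5 concludes. Proofs are in the appendices.

## 2 Weak Transport Distributionally Robust Optimization Model

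### 2.1 Preliminaries

Let $\mathcal H$ be a nonempty class of measurable functions $\mathcal X\to[-1,1]$. An observation is a pair $(X,Y)\in\mathcal X\times[-3,3]$, and the score of $h$ is

$$Y+h(X)\in I:=[-4,4].$$

The term $Y$ is the part that the decision cannot influence, such as the response in regression. Linear classification has $Y=0$, with the label multiplied into $X$. One may also let $h$ be the loss of a decision in any bounded stochastic program.

The sample consists of $N\geqslant2$ independent observations from one distribution. Suprema are assumed measurable, and $C$ denotes an absolute constant that may change between occurrences.

**Definition 1.** An ambiguity set is a set $\mathcal A$ of pairs of distributions on $I$. It is

- *valid at level $\eta$* if, under every distribution of $(X,Y)$, with probability at least $1-\eta$ we have $(\nu_h,\mu_h)\in\mathcal A$ for all $h\in\mathcal H$;
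- *convex* if it is closed under finite mixtures of pairs;
- *stable* if $(\nu,\mu)\in\mathcal A$ implies $(T_\#\nu,T_\#\mu)\in\mathcal A$ for every 1-Lipschitz $T:I\to I$.

Validity is exactly what makes the supremum in (1) an upper bound for all $\rho$, since $\rho$ may be the indicator of one distribution. Wasserstein balls, $\phi$-divergence balls and their intersections are convex and stable.

Points $x_1,\dots,x_n$ are *shattered with gap $r$* if there are thresholds $t_j$ such that, for each $\sigma\in\{-1,1\}^n$, some $h\in\mathcal H$ satisfies $\sigma_j(h(x_j)-t_j)\geqslant r/2$ for all $j$. The fat-shattering dimension $d(r)$ is the largest such $n$. We assume that it is finite for all $r>0$, and set

$$D(r)=d(r)+\frac1r,\qquad w_\kappa(r)=D(r/\kappa)^{-1/2},\qquad w_\kappa(0)=0.$$

**Definition 2.** Let $w$ be nondecreasing with $w(0)=0$. The *Marton ball* $\mathcal M(w,\varepsilon)$ consists of the pairs $(\nu,\mu)$ that have a coupling $(U,V)$ with

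$$\big\|\mathbb E[w(|U-V|)\mid U]\big\|_2\leqslant\varepsilon\quad\text{and}\quad\big\|\mathbb E[w(|U-V|)\mid V]\big\|_2\leqslant\varepsilon.\tag{2}$$

Moving mass $\delta$ over distance $r$ to an empty location uses about $\delta w(r)^2$ of the budget $\varepsilon^2$, as in optimal transport. If both locations already carry mass $u\geqslant\delta$, it uses only about $\delta^2w(r)^2/u$, as in a $\chi^2$ ball.

For bounded $w$, the ball is convex. Indeed, with $W=w(|U-V|)$,

$$\|\mathbb E[W\mid U]\|_2^2=\sup_g\mathbb E[2g(U)W-g(U)^2]\tag{3}$$

is a convex function of the coupling. The ball is also stable, because a 1-Lipschitz map can only decrease $W$ and coarsen the conditioning.

### 2.2 Examples of decision classes

**Affine rules with a norm constraint.** Let $h(x)=\beta^\top x$ on $\mathbb R^n$, where $\|x\|_s\leqslant1$, $\|\beta\|_p\leqslant1$, $1<s\leqslant2$ and $1/s+1/p=1$. Then

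$$d(r)=\min\{n,\lfloor(2/r)^p\rfloor\}.\tag{4}$$

Basis vectors give the lower bound. For the upper bound, $k$ shattered points satisfy $k\leqslant n$ and $kr/2\leqslant\mathbb E\|\sum_j\sigma_jx_j\|_s\leqslant k^{1/s}$.

**Binary decisions.** If $\|x\|_1\leqslant1$ and $\beta\in\{-1,1\}^n$, then $d(r)=n$ for $r\leqslant2$.

**Nonparametric rules.** For 1-Lipschitz functions on $[0,1]^n$, $d(r)$ has order $r^{-n}$ as $r\to0$.

## 3 Generalization bounds

### 3.1 A valid ambiguity set

**Theorem 1.** *For every class as in Section 2.1 and every $\eta\in(0,1)$, the set*

$$\mathcal M(w_{256},\varepsilon_N),\qquad \varepsilon_N=\frac{C\log^2(N/\eta)}{\sqrt N},$$

*is valid at level $\eta$. Hence, with probability at least $1-\eta$,*

$$\rho(\mu_h)\leqslant\sup\{\rho(\mu):(\nu_h,\mu)\in\mathcal M(w_{256},\varepsilon_N)\}\quad\text{for all }h\text{ and all }\rho.$$

The radius does not depend on the class. The class enters only through the cost.

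### 3.2 Optimality

**Theorem 2.** *Let $\tau\in(0,1)$, and let $\mathcal A$ be convex and valid at a level $\eta\leqslant\tau/256$. Put $\varepsilon=\tau^{3/2}/(C\sqrt N)$. Let $\nu,\mu$ be finitely supported on $[-1,1]$. Then*

$$\big(\nu,\ (1-\tau)\mu+\tau\nu\big)\in\mathcal A$$

*in each of the following cases.*

*(i) $\mathcal A$ is stable and $(\nu,\mu)\in\mathcal M(w_{1/2},\varepsilon)$.*

*(ii) $\mathcal H$ is convex, all its members vanish at some point $x_0$, and $(\nu,\mu)\in\mathcal M(w,\varepsilon)$, where $w(r)=d(2r)^{-1/2}$ for $r>0$.*

Part (i) matches Theorem 1 for each individual class. Part (ii) applies to affine rules with any norm or convex decision set, provided $0\in\mathcal X$. It lacks only the term $1/r$, which represents the sampling error of a single fixed rule. Both parts are inclusions, so they bound the robust value in (1) from below for every $\rho$.

The mixture cannot be omitted. For countable $\mathcal H$, the set of pairs with $\operatorname{supp}\nu\subseteq\operatorname{supp}\mu$ is convex, stable and valid, yet it contains no pair $(\delta_0,\delta_r)$ with $r\ne0$.

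**Example 1.** Take any class, $p<\infty$, $\eta\leqslant1/4$ and large $N$. Let one rule have score 0 or 1 with equal probability. By the central limit theorem, the radius $\delta$ of a valid type-$p$ ball satisfies $\delta^p\geqslant1/(C\sqrt N)$. Around $\nu=\delta_0$, this ball allows mass $1/(C\sqrt N)$ at 1. The ball of Theorem 1 allows at most $CD(1/256)\log^4(N/\eta)/N$.

## 4 A Regularization Perspective

Fix a bounded measurable loss $\ell$ on $I$, a centre $\nu$, a bounded $w$ and a radius $\varepsilon$. The Marton ball adds to the empirical loss the amount

$$\mathsf R=\sup\Big\{\int\ell\,\mathrm d(\mu-\nu):(\nu,\mu)\in\mathcal M(w,\varepsilon)\Big\}.$$

Define a transport regularizer and a variance-type regularizer by

$$\mathsf T=\sup\big\{\mathbb E[\ell(V)-\ell(U)]:U\sim\nu,\ \mathbb E[w(|U-V|)^2]\leqslant\varepsilon^2\big\},$$

$$\mathsf V(w)=\sup\big\{\mathbb E[\theta(\ell(U')-\ell(U))]:U,U'\sim\nu,\ 0\leqslant\theta\leqslant1,\ \mathbb E[\theta^2w(|U-U'|)^2]\leqslant\varepsilon^2\big\},$$

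where $\theta$ is a random variable.

**Proposition 1.** $\max\{\mathsf T,\mathsf V(w)/2\}\leqslant\mathsf R\leqslant8\mathsf T+2\mathsf V(w(\cdot/2))$.

**Example 2.** Suppose that $d(r)\leqslant n$ with $n\geqslant1$, that $w=w_{256}$, and that $\ell$ is 1-Lipschitz with standard deviation $s$ under $\nu$. Since $r\leqslant(8n+256)w(r)^2$ on $[0,8]$, we have $\mathsf T\leqslant Cn\varepsilon^2$. The Cauchy–Schwarz inequality gives $\mathsf V(w(\cdot/2))\leqslant C\varepsilon\sqrt{ns^2+s}$. Thus

$$\mathsf R\leqslant C\big(\varepsilon\sqrt n\,s+\varepsilon\sqrt s+n\varepsilon^2\big),$$

which is a form of variance regularization.

### The case of convex risk measures

**Corollary 1.** *Suppose that $d(r)\leqslant(B/r)^p$ with $p\geqslant2$ and $B\geqslant1$. With probability at least $1-\eta$, for all $h$ and all $\rho$ that are nondecreasing in the convex order,*

$$\rho(\mu_h)\leqslant\sup\Big\{\rho(\mu):W_p(\nu_h,\mu)\leqslant CB\big(\log^4(N/\eta)/N\big)^{1/p}\Big\},$$

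*where $\mu$ ranges over distributions on $\mathbb R$.*

For the class in (4), this is type-$p$ Wasserstein DRO with a dimension-free radius. Theorem 6 and Corollary 1 of Wu et al. (2022) turn it into norm regularization for the criteria listed there.

For the same class, $w_{1/2}(r)^2\leqslant1/n+2r^p$ on $[0,2]$. If $n\geqslant CN/\tau^3$, Theorem 2(i) therefore applies whenever $W_p(\nu,\mu)^p\leqslant\tau^3/(CN)$. In this sense the conjugate exponent of the data norm is the optimal order.

### The case of arbitrary regularizers

The last result requires neither an ambiguity set nor a scalar score. Let $\mathcal F$ be any family of pairs $(f,g)$ of measurable functions on a space $\mathcal Z$, with a loss $f\in[0,1]$ and a penalty $g\geqslant0$. For instance, $g$ may be a gradient norm or the increase of the loss under a perturbation. With $P_N$ the empirical distribution, the worst expected residual is

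$$\operatorname{Res}_N(\lambda)=\sup_P\ \mathbb E\sup_{(f,g)\in\mathcal F}\big[Pf-P_Nf-\lambda P_Ng\big].$$

Let $e_2(\Delta,G)$ be the largest number of points that the losses shatter with gap $\Delta$, using pairs with $g(z_j)\leqslant G$ for all $j$. Define $e_1(\Delta)$ in the same way, but require only $g(z_j)\leqslant\Delta$ for those $j$ with $\sigma_j=-1$. Put

$$\Gamma_N=\sup_{0<G\leqslant\Delta\leqslant1}\max\left\{\min\Big(G,\frac{e_2(\Delta,G)\Delta^2}{NG}\Big),\ \min\Big(\Delta,\frac{e_1(\Delta)\Delta}{N}\Big)\right\}.$$

**Theorem 3.** *For every such family,*

$$\operatorname{Res}_N(C\log N)\leqslant C(\Gamma_N+1/N)\log^5N.$$

*If there is a null observation $z_0$, at which $f(z_0)=g(z_0)=0$ for all pairs, then also*

$$\operatorname{Res}_N(1/16)\geqslant\Gamma_N/64.$$

## 5 Conclusion

For bounded scores, the fat-shattering dimension determines the shape of the smallest convex and stable ambiguity set, with the losses stated in Theorems 1 and 2. The shape combines transport with reweighting, and the decision class fixes the price of each at every scale. We have not optimized the logarithms or treated unbounded scores and nonconvex ambiguity sets. Nor do we claim that (1) is tractable for every class.

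## A Proofs of Section 3

Both upper bounds use a second, independent sample. Condition on the $m=2N$ observations and swap observations $i$ and $N+i$ independently at random. Write $\sigma_i=1$ if observation $i$ falls in the first sample and $\sigma_i=-1$ otherwise. For each fixed $v\in\mathbb R^m$, Hoeffding's inequality gives

$$\mathbb P\big(|\langle\sigma,v\rangle|>2\sqrt u\,\|v\|_2\big)\leqslant2e^{-u}.\tag{5}$$

### A.1 Proof of Theorem 1

We use Lemma 3.5 of Alon et al. (1997) in the following form. For $1/N\leqslant r\leqslant4$, the vectors $(h(x_i))_{i\leqslant m}$ can be covered by $\exp(Cd(r/2)\log^2N)$ maximum-norm balls of radius $r$. The same then holds for the score vectors.

Put $J=\lceil\log_2N\rceil$, $r_j=2^{3-j}$ and $D_j=D(r_j/4)$. Round all scores down to multiples of $r_J$, and mark rounded objects by $^\circ$. For two distributions on this grid, let $K$ be the least $\varepsilon$ for which (2) can hold with $w=w_{128}$. By (3), $K^2$ is jointly convex.

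**Step 1: one coupling.** For a partition $\mathcal P$ of $\{1,\dots,m\}$, let $\sigma^{\mathcal P}$ be the vector of cell averages of $\sigma$. Set $b(\mathcal P)=\|\sigma^{\mathcal P}\|_2/\sqrt m$.

Suppose that $\mathcal Q$ refines $\mathcal P$. The probability vectors $p=(1+\sigma^{\mathcal Q})/m$ and $q=(1+\sigma^{\mathcal P})/m$ give equal mass to each cell of $\mathcal P$. Couple them by leaving $\min(p_i,q_i)$ in place and moving the rest within these cells. The conditional probability of moving, given the starting index, has $L^2$ norm

$$\Big(\sum_i\frac{(p_i-q_i)_+^2}{p_i}\Big)^{1/2}\leqslant2\|\sqrt p-\sqrt q\|_2\leqslant4b(\mathcal Q).\tag{6}$$

Here we used $|\sqrt{1+x}-1|\leqslant|x|$ and $b(\mathcal P)\leqslant b(\mathcal Q)$. The same bound holds given the final index, and with $-\sigma$ in place of $\sigma$.

**Step 2: a chain of couplings.** Fix $h$, and let $\mathcal P_0$ be the trivial partition. For $1\leqslant j\leqslant J$, take a centre $a^j$ of the cover within $r_j$ of the score vector. Let $\mathcal P_j$ group the indices by $\lfloor a_i^j/r_j\rfloor$. Rounded scores in one cell of $\mathcal P_j$ differ by at most $4r_j$.

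Let $\mathcal Q_j$ be the common refinement of $\mathcal P_{j-1}$ and $\mathcal P_j$. Each cell of $\mathcal P_j$ meets at most $C$ cells of $\mathcal P_{j-1}$, so $\mathcal Q_j$ has at most $C/r_j$ cells. Let $\mathcal Q_0=\mathcal P_0$, and let $\mathcal Q_{J+1}$ consist of singletons.

Apply Step 1 along the sequence

$$\mathcal Q_{J+1},\ \mathcal P_J,\ \mathcal Q_J,\ \mathcal P_{J-1},\ \dots,\ \mathcal Q_1,\ \mathcal P_0.$$

This leads from $(1+\sigma)/m$ to the uniform vector. Then follow the sequence backwards with $-\sigma$. Glue all these couplings into a Markov chain. The rounded scores at its two ends couple $\nu_h^\circ$ with the distribution $\nu_h'^\circ$ of the second sample.

At most four steps take place within the cells of $\mathcal P_j$; call them steps of level $j$. If $j$ is the smallest level at which the chain moves, the total displacement is at most $\sum_{l\geqslant j}16r_l\leqslant32r_j$. Since $w_{128}(32r_j)=D_j^{-1/2}$,

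$$w_{128}(\text{displacement})\leqslant\sum_{j=0}^JD_j^{-1/2}\,\#\{\text{moves at level }j\}.$$

By the Markov property and Jensen's inequality, (6) remains true when we condition on the score at either end. Hence

$$K(\nu_h^\circ,\nu_h'^\circ)\leqslant16\sum_{j=0}^JD_j^{-1/2}B_j,\qquad B_j=\sup_h\max\{b(\mathcal Q_j),b(\mathcal Q_{j+1})\}.\tag{7}$$

**Step 3: moments.** At most $\exp(CD_j\log^2N)$ partitions occur in $B_j$, and each has at most $CD_j$ cells. This includes the singletons, because $D_J\geqslant N/2$.

For a partition with $k$ cells, $\sigma^{\mathcal Q}$ is the projection of $\sigma$ onto a $k$-dimensional space. Its length is at most twice the maximum of $\langle\sigma,v\rangle$ over a net of $5^k$ unit vectors. By (5) and a union bound, for $q\geqslant2$,

$$(\mathbb EB_j^q)^{1/q}\leqslant C\sqrt{(D_j\log^2N+q)/N}.$$

The function $K^q$ is convex, $\mu_h^\circ=\mathbb E\nu_h'^\circ$, and $D_j\geqslant1/2$. Jensen's inequality and (7) therefore give

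$$\Big(\mathbb E\sup_hK(\nu_h^\circ,\mu_h^\circ)^q\Big)^{1/q}\leqslant C\log N\sqrt{(\log^2N+q)/N}.$$

Take $q=\max\{2,\log(1/\eta)\}$. By Markov's inequality, the supremum is at most $C\log^2(N/\eta)/\sqrt N$ with probability at least $1-\eta$.

**Step 4: removing the rounding.** Given an optimal coupling $(U^\circ,V^\circ)$, draw $U$ and $V$ independently from their conditional distributions given their rounded values. Then $|U-V|\leqslant\max\{2|U^\circ-V^\circ|,r_J\}$. Since $w_\kappa(r)^2\leqslant r/\kappa$,

$$w_{256}(|U-V|)\leqslant w_{128}(|U^\circ-V^\circ|)+N^{-1/2}.$$

Conditioning the right side on $U$ is the same as conditioning it on $U^\circ$, and likewise for $V$. This proves (2). □

### A.2 Proof of Theorem 2

The first lemma splits a Marton coupling into a reweighting of $\nu$ and an ordinary transport.

**Lemma 1.** *Let $(U,V)$ satisfy (2), with $U\sim\nu$, and let $k\geqslant2$. There are an event $\Lambda$ and random variables $U',M$, with $M\geqslant1$ on $\Lambda$ and $(U',M)=(U,0)$ off $\Lambda$, such that:*

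*(a) $\mathbb E[M\delta_U]\leqslant\nu/k$ and $\mathbb E[M\delta_{U'}]\leqslant2\nu/k$, so the distribution of $U'$ is at most $(1+2/k)\nu$;*

*(b) $\mathbb E[w(|U'-V|)^2]\leqslant4k\varepsilon^2$;*

*(c) $\mathbb E[\mathbb 1_\Lambda w(|U-U'|/2)^2/M]\leqslant2k\varepsilon^2$.*

*Proof.* Put $W=w(|U-V|)$, $\alpha=\mathbb E[W\mid U]$ and $\gamma=\mathbb E[W\mid V]$. Then $\mathbb E[W(\alpha+\gamma)]\leqslant2\varepsilon^2$. Define

$$\Lambda=\{W>k(\alpha+\gamma)\},\qquad M=\frac{W}{k(\alpha+\gamma)}\ \text{ on }\Lambda.$$

Both $\mathbb E[M\mid U]$ and $\mathbb E[M\mid V]$ are at most $1/k$.

On $\Lambda$, draw $U'$ afresh from the conditional distribution of $U$ given $V$ and the event $\{W\leqslant2\gamma\}$. Given $V$, this event has probability at least $1/2$, which proves (a).

The quantity $w(|U'-V|)^2$ is at most $kW(\alpha+\gamma)$ off $\Lambda$ and at most $4\gamma^2$ on $\Lambda$. Its mean is at most $(2k+4)\varepsilon^2$, which proves (b).

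On $\Lambda$ we have $w(|U-U'|/2)\leqslant\max\{W,2\gamma\}=W$ and $W^2/M=kW(\alpha+\gamma)$. This proves (c). □

From now on, $w$ is the function in the relevant case of Theorem 2. Call a sample *good* if $(\nu_h,\mu_h)\in\mathcal A$ for all $h$.

**Lemma 2.** *Let $a,b,v\in[-1,1]$, with $r=|a-b|>0$ and $w(r/2)<\infty$. There are observations $z_0,\dots,z_n$, where $1/n\leqslant2w(r/2)^2$, with the following property. Take any distribution on them and any good sample. Assign $v$ to $z_0$, and assign $a$ or $b$ to each other point at will. Then the empirical and true distributions of the assigned value form a pair in $\mathcal A$.*

*Proof.* In case (i), we take the larger of two constructions, which gives $n\geqslant D(r)/2$.

For the first, let $x_1,\dots,x_{d(r)}$ be shattered with thresholds $t_j$. Put $z_j=(x_j,-2-t_j)$ and $z_0=(x_1,3)$. Apply stability with the 1-Lipschitz map that equals $a$ on $[-4,-2-r/2]$, $b$ on $[-2+r/2,0]$ and $v$ on $[2,4]$, and is linear in between.

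For the second, fix $h$ and $x$. Choose values of $Y$ so that $z_0$ has score 2 and the other points have the scores $0,-r,-2r,\dots$ that lie in $[-2,0]$. There are at least $1/r$ of these. Every assignment extends to a 1-Lipschitz map of the score, so stability applies again.

In case (ii), take $n=d(r)$ shattered points. The convex hull of the $2^n$ witnessing vectors $(h(x_j)-t_j)_j$ contains $[-r/2,r/2]^n$, because its support function in any direction $y$ is at least $(r/2)\|y\|_1$. Put $z_j=(x_j,(a+b)/2-t_j)$ and $z_0=(x_0,v)$. Every assignment is then the score of a rule in $\mathcal H$. □

Say that a pair $(\chi,\chi')$ of finite measures of equal mass *needs padding $P$* if $(\chi+\zeta,\chi'+\zeta)$ is a positive multiple of a pair in $\mathcal A$ for every finitely supported measure $\zeta$ on $[-1,1]$ of mass at least $P$.

Validity under point masses gives $(\delta_v,\delta_v)\in\mathcal A$ for $v\in[-1,1]$. By convexity, it therefore suffices to check $\zeta=P'\delta_v$ for all such $v$ and one $P'\leqslant P$.

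**Lemma 3.** *Let $a,b,n$ be as in Lemma 2. Let $m>0$, $t=\tau/2$ and $0<\theta\leqslant2^{-8}$.*

*(a) The pair $\big(m\delta_a,\ mt\delta_a+m(1-t)\delta_b\big)$ needs padding $2Nm/(tn)$.*

*(b) The pair $\big(m\delta_a+m\delta_b,\ m(1-\theta)\delta_a+m(1+\theta)\delta_b\big)$ needs padding $4m+2^{17}Nm\theta^2/n$.*

*Proof.* (a) Let $u=\min\{1,\lfloor tn\rfloor/N\}$ if $tn\geqslant1$, and $u=tn/(2N)$ otherwise. Give mass $u/n$ to each of $z_1,\dots,z_n$ and the rest to $z_0$. Let $B$ count the observations different from $z_0$.

Both $\{B\leqslant Nu\}$ and $\{B\geqslant Nu\}$ have probability at least $t/4>\eta$. In the first case, this is because the integer mean $Nu$ is a median (Kaas and Buhrman, 1980). In the second, $\mathbb P(B=0)\geqslant1/2$ and $\mathbb P(B\geqslant1)\geqslant Nu/2$. So some mixture of two good samples has mean count $Nu$.

Assign $a$ to the sampled points and $b$ to the others. At most $B$ points are sampled, so the mean true mass at $b$ is at least $u(1-Nu/n)\geqslant u(1-t)$. Mix with the assignment of $a$ to all these points to make this mass exactly $u(1-t)$. Multiplying by $m/u$ gives the stated pair, with padding $m(1-u)/u\leqslant2Nm/(tn)$.

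(b) Put

$$n'=\min\{n,\lfloor N/2\rfloor\},\qquad\lambda=\min\{(256\theta)^{-2},N/(2n')\},\qquad u=n'\lambda/N.$$

Then $\lambda\geqslant1$, $u\leqslant1/2$ and $1/u\leqslant3+2^{16}N\theta^2/n$. Give mass $u/n'$ to each of $z_1,\dots,z_{n'}$ and the rest to $z_0$. Let $B_j$ be the counts, $B$ their sum, and $E$ the event that the sample is good.

Consider a binomial variable $Z$ with mean $z\geqslant1$ and success probability at most $1/2$. Its variance $s^2$ lies in $[z/2,z]$, and its fourth central moment is at most $s^2+3s^4$. Hölder's inequality gives $\mathbb E|Z-z|\geqslant\sqrt z/4$. Since $\eta\leqslant2^{-8}$, the Cauchy–Schwarz inequality yields

$$\sqrt z/16\leqslant\mathbb E[(Z-z)_\pm\mathbb 1_E]\leqslant\sqrt z/2.\tag{8}$$

Let $c_\pm=\mathbb E[(B-Nu)_\pm\mathbb 1_E]$. Let $Q$ have density proportional to $\math1_E(c_-\mathbb 1_{B\geqslant Nu}+c_+\mathbb 1_{B<Nu})$ with respect to the sampling distribution. Then $\mathbb E_QB=Nu$, and by (8) the density is at least $1/8$ on $E$. Using (8) again,

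$$S:=\frac{\mathbb E_Q\sum_j(\lambda-B_j)_+}{Nu}\geqslant\frac1{128\sqrt\lambda}\geqslant\theta.$$

Put $A=\mathbb E_Q\sum_jB_j\mathbb 1_{B_j<\lambda}/(Nu)\in[0,1]$. Assign $b$ to $z_j$ with probability

$$\frac12+\frac{\theta}{2S}\big(\mathbb 1_{B_j<\lambda}-A\big),$$

and assign $a$ otherwise. Averaged under $Q$, the empirical mass assigned to $b$ is $u/2$, and the true mass is $u(1+\theta)/2$. The averaged pair lies in $\mathcal A$ by convexity. Multiplying by $2m/u$ gives the claim. □

**Proof of Theorem 2.** Apply Lemma 1 with $k=2^{13}/\tau$. All variables take finitely many values, and

$$\mu-\nu=\mathbb E[\delta_V-\delta_{U'}]+\mathbb E[\mathbb 1_\Lambda(\delta_{U'}-\delta_U)].$$

For each outcome, of probability $q$, take the following pairs:

- the pair of Lemma 3(a), with $(a,b)=(U',V)$ and $m=q(1-\tau)/(1-t)\leqslant q(1-\tau/2)$;
- on $\Lambda$, also the pair of Lemma 3(b), with $(a,b)=(U,U')$, $m=2^8qM$ and $\theta=(1-\tau)/(2^8M)$.

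A pair with $a=b$ needs no padding. The differences between the second and first components add up to $(1-\tau)(\mu-\nu)$. By Lemma 1(a), the first components add up to at most

$$\big[(1-\tau/2)(1+2/k)+3\cdot2^8/k\big]\nu\leqslant(1-\tau/4)\nu.$$

By Lemmas 1–3, the total padding needed is at most

$$\frac{32Nk\varepsilon^2}{\tau}+\frac{2^{10}}k+2^{11}Nk\varepsilon^2\leqslant\frac\tau8+\frac{CN\varepsilon^2}{\tau^2}.$$

This is at most $\tau/4$ if the constant in the theorem is large enough. The unused part of $\nu$ has mass at least $\tau/4$, so we can distribute all of it as padding. The padded pairs add up to $(\nu,(1-\tau)\mu+\tau\nu)$, which therefore lies in $\mathcal A$. □

## B Proofs of Section 4

### B.1 Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** Jensen's inequality gives $\mathsf T\leqslant\mathsf R$.

Let $(U,U',\theta)$ be feasible for $\mathsf V(w)$. Set $V=U'$ with probability $\theta/2$, and $V=U$ otherwise. The first condition in (2) is immediate. The distribution $\mu$ of $V$ is at least $\nu/2$, so for $g\geqslant0$,

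$$\mathbb E[g(V)w(|U-V|)]\leqslant\tfrac\varepsilon2\|g\|_{L^2(\nu)}\leqslant\varepsilon\|g\|_{L^2(\mu)}.$$

This gives the second condition, and hence $\mathsf V(w)/2\leqslant\mathsf R$.

For the upper bound, apply Lemma 1 with $k=2$. Use the move $(U',V)$ with probability $1/8$, and leave the rest of $\nu$ in place. This is feasible for $\mathsf T$, so $\mathbb E[\ell(V)-\ell(U')]\leqslant8\mathsf T$.

Under the measure $M\,\mathrm d\mathbb P$, both marginals of $(U,U')$ are at most $\nu$. Complete it to a coupling of $\nu$ with itself. Take $\theta=1/(2M)$ on the original part and $\theta=0$ on the rest. Lemma 1(c) then gives $\mathbb E[\ell(U')-\ell(U)]\leqslant2\mathsf V(w(\cdot/2))$. □

**Proof of Corollary 1.** We use the link between weak transport and convex order found in Alfonsi et al. (2020). Take the coupling from Theorem 1 and put $Z=V-\mathbb E[U\mid V]$. For $r\leqslant8$, we have $D(r/256)\leqslant2(256B/r)^p$. By Jensen's inequality,

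$$\mathbb E|Z|^p\leqslant\mathbb E\Big[\big(\mathbb E[|U-V|^{p/2}\mid V]\big)^2\Big]\leqslant2(256B)^p\varepsilon_N^2.$$

Thus the distribution of $U+Z$ lies in the stated Wasserstein ball. It dominates $\mu_h$ in the convex order, because $V=\mathbb E[U+Z\mid V]$. □

### B.2 Proof of Theorem 3

We use the following theorem of Alon et al. (2021). Suppose that a class of partial $\{0,1\}$-valued functions on $k\geqslant2$ points has VC dimension $e$. Then a family of at most $\exp(Ce\log^2k)$ total functions contains an extension of each of its members.

**Upper bound.** Choose a power of two $\gamma$ between $2\Gamma_N+1/N$ and twice this number. If $\gamma>1$, there is nothing to prove. For $\gamma\leqslant G\leqslant\Delta$, the definition of $\Gamma_N$ gives

$$e_2(\Delta,G)\leqslant N\gamma G/\Delta^2,\qquad e_1(G)\leqslant N\gamma/G.\tag{9}$$

By Jensen's inequality, we may replace $Pf$ by its average over the second sample. Write $f_i,g_i$ for the values at the $2N$ observations. We must bound $-\langle\sigma,f\rangle$.

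*Approximants.* Let $G$ range over the powers of two in $[\gamma,1]$. For $-1\leqslant j\leqslant J=\lceil\log_2N\rceil$, put

$$\Delta_j(G)=\max\{G,\sqrt{GN\gamma/2^j}\}.$$

Given $\Delta=\Delta_j(G)$, consider the pairs $(i,t)$ with $t\in\Delta\mathbb Z\cap[0,1]$. When $g_i\leqslant G$, label $(i,t)$ by 1 if $f_i\geqslant t+\Delta/2$, and by 0 if $f_i\leqslant t-\Delta/2$. Leave all other labels undefined.

A shattered set cannot use one observation twice, so this partial class has VC dimension at most $e_2(\Delta,G)$. Extend the labels, and let $a_i^{j,G}$ be the largest $t$ labelled 1, or zero if there is none. Then

$$|a_i^{j,G}-f_i|\leqslant2\Delta_j(G)\quad\text{when }g_i\leqslant G.$$

By (9), there are at most $\exp(C\min\{2^j,N\gamma/G\}\log^2N)$ possible vectors $a^{j,G}$. For $j=-1$ the dimension is zero, so there is only one.

Repeat the construction with $\Delta=G$, now assigning the label 1 regardless of $g_i$. This gives at most $\exp(C(N\gamma/G)\log^2N)$ vectors $a^G$. They satisfy $|a_i^G-f_i|\leqslant2G$ when $g_i\leqslant G$, and $f_i\leqslant a_i^G+2G$ for every $i$.

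*An effective penalty.* Let $q_i$ be the smallest $G$ for which the intervals

$$a_i^{j,G'}\pm2\Delta_j(G')\quad\text{and}\quad a_i^{G'}\pm2G',\qquad\text{for all }j\text{ and all }G'\geqslant G,$$

have a common point $\varphi_i\in[0,1]$. The level $G=1$ always qualifies. So does every level $G\geqslant g_i$, with common point $f_i$. Consequently,

$$q_i\leqslant2g_i+\gamma,\qquad\varphi_i-4(2g_i+\gamma)\leqslant f_i\leqslant\varphi_i+4q_i.\tag{10}$$

The set $A_G=\{i:q_i>G\}$ depends only on approximants with $G'\geqslant G$. It therefore has at most $\exp(C(N\gamma/G)\log^3N)$ possible values. Apply (5) to their indicator vectors. With probability at least $1-1/(2N)$, all of them satisfy

$$|A_G|\leqslant4\,\#\{i\in A_G:\sigma_i=1\}+C(N\gamma/G)\log^3N.$$

Since $q_i=\gamma+\sum_{G<q_i}G$, summing over $G$ and using (10) gives

$$\|q\|_1\leqslant8\sum_{\sigma_i=1}g_i+CN\gamma\log^4N.\tag{11}$$

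*Chaining.* For each $j$ and $i$, intersect $[0,1]$ with the intervals $a_i^{j,G}\pm2\Delta_j(G)$, in decreasing order of $G$, for as long as the intersection stays nonempty. Let $b_i^j$ be its least point. This process reaches the level $q_i$, so

$$|b_i^j-\varphi_i|\leqslant4\Delta_j(q_i).$$

The vector $b^{-1}$ is the same for all pairs in $\mathcal F$. For $j\geqslant0$, the increment $b^j-b^{j-1}$ has at most $\exp(C2^j\log^3N)$ possible values. It can be written as $v'+v''$, where

$$\|v'\|_1\leqslant8\|q\|_1,\qquad\|v''\|_2^2\leqslant C2^{-j}N\gamma\|q\|_1.$$

For each possible increment, fix a decomposition that minimizes $\|v'\|_1+2\sqrt u\|v''\|_2$, with $u=C2^j\log^3N$, and apply (5) to $v''$. With probability at least $1-1/(2N)$, all increments then satisfy

$$|\langle\sigma,b^j-b^{j-1}\rangle|\leqslant C\big(\|q\|_1+N\gamma\log^3N\big).$$

Since $\Delta_J(G)=G$, summing over $j$ and using (10) and (11) yields

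$$-\langle\sigma,f\rangle\leqslant-\langle\sigma,b^{-1}\rangle+C\log N\sum_{\sigma_i=1}g_i+CN\gamma\log^5N.$$

The first term on the right has mean zero. The exceptional event has probability at most $1/N$, and on it $|\langle\sigma,f-b^{-1}\rangle|\leqslant2N$. Dividing by $N$ and taking expectations proves the upper bound.

**Lower bound.** Give mass $\lambda/N$ to each of $n$ shattered points and the rest to $z_0$. Let $B_j$ be the counts. Choose a pair whose loss is above the threshold exactly at the points with $B_j<\lambda$. The thresholds contribute zero in expectation, so

$$\mathbb E[Pf-P_Nf]\geqslant\frac{n\Delta}{2N}\,\mathbb E|B_1-\lambda|.$$

For $e_1$, take $n=\min\{e_1(\Delta),N\}$ and $\lambda=1/2$. Then $\mathbb E|B_1-\lambda|\geqslant1/2$. Every sampled point other than $z_0$ is on the low side, so $\mathbb EP_Ng\leqslant n\Delta/(2N)$. Hence $\operatorname{Res}_N(1/16)\geqslant n\Delta/(8N)$.

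For $e_2$, take

$$\lambda=\min\{(\Delta/G)^2,N/2\},\qquad n=\min\{e_2(\Delta,G),\lfloor N/(2\lambda)\rfloor\},$$

where we may assume $n\geqslant1$. As in Lemma 3, $\mathbb E|B_1-\lambda|\geqslant\sqrt\lambda/4$. Also $\mathbb EP_Ng\leqslant n\lambda G/N\leqslant n\sqrt\lambda\,\Delta/N$. Therefore

$$\operatorname{Res}_N(1/16)\geqslant\frac{n\sqrt\lambda\,\Delta}{16N}.$$

If both minima are attained by their first entries, this equals $e_2(\Delta,G)\Delta^2/(16NG)$. Otherwise $n\lambda\geqslant N/4$, and it is at least $G/64$. Taking the supremum over $\Delta$ and $G$ completes the proof. □
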